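\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}(\mathbb{R}^d)}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Q}{\mathrm{Q}}

\title{Quenched large deviations for Coulomb gases\\ by a change of temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Coulomb gas can serve as a randomized quadrature for a target measure $\pi$, provided it is confined by the electrostatic potential of $\pi$.
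Rouault, Bardenet and Ma\"ida (2025) showed that this potential may be replaced by a regularized Monte Carlo estimate, built on a second Coulomb gas, without changing the large deviations of the nodes.
Their proof goes through the uniform convergence of the estimate.
We give a short proof that needs only convergence in energy.
By the Cauchy--Schwarz inequality, the error in the Hamiltonian is at most a vanishing multiple of the Hamiltonian itself, so the quenched Gibbs weight lies between two exact Gibbs weights at asymptotically equivalent temperatures.
The same argument covers non-singular kernels.
For the Coulomb kernel, it also allows every inverse temperature $\beta_n\gg n$, a wider range of regularizations, and estimates built on independent samples.
\end{abstract}

\section{Introduction}
\label{s:intro}

A quadrature for a probability measure $\pi$ on $\R^d$ replaces $\pi$ by a measure $\mu$ with $n$ atoms. Its quality over a class $\mathcal F$ of integrands is measured by
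\[
  \mathsf E_{\mathcal F}(\mu)=\sup_{f\in\mathcal F}\Big|\int f\dd(\mu-\pi)\Big|.
\]
\citet{RBM24} proposed to draw the atoms from a Gibbs measure, in which they repel each other through a kernel $K$ and are attracted by the potential $U_K^\pi=\int K(\cdot,x)\dd\pi(x)$.
If the inverse temperature satisfies $\beta_n/n\to\infty$, written $\beta_n\gg n$, the empirical measure of the atoms obeys a large deviation principle (LDP) at speed $\beta_n$.
An error of a given size is then far less likely than with independent nodes, for which the speed is $n$.

The potential $U_K^\pi$ is, however, itself an integral against $\pi$.
\citet{RBM25} therefore replace $\pi$ in this integral by a random discrete measure $\nu_n$, the \emph{background}, and prove that the LDP is unchanged for almost every realization of it.
For bounded kernels, they only need $\nu_n\to\pi$.
Their main theorem concerns the Coulomb kernel in dimension $d\ge3$. There, $\nu_n$ is a reweighted Coulomb gas, whose potential is regularized at scale $n^{-\zeta}$.
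Most of their proof is spent showing that this potential converges \emph{uniformly} to that of $\pi$.
This takes two propositions and nine lemmas, which combine a concentration inequality, a smearing of the charges, a mollification of the weights and estimates in Fourier space.

We prove both theorems without uniform convergence.
The potential enters the Hamiltonian only through its average over the $n$ particles.
A narrow peak in the potential affects this average only if many particles gather there, and their repulsion makes this costly.
One application of the Cauchy--Schwarz inequality makes this precise.
After adding the same constant to the quenched Hamiltonian $F^{\Q}$ and to the exact one $F$, it gives
\begin{equation}
\label{e:idea}
  (1-a_n)F\le F^{\Q}\le(1+a_n)F,
\end{equation}
where $a_n\to0$ as soon as the regularized energy of $\nu_n-\pi$ tends to zero.
Multiplying the Hamiltonian by $1\pm a_n$ amounts to changing $\beta_n$ into $(1\pm a_n)\beta_n$, which has no effect on the classical LDP.
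It remains to show that the background converges in energy. Since no rate is needed, Markov's inequality and lower semicontinuity suffice.

The resulting theorem is also more general than the original one.
In particular, the background need not come from a Gibbs measure: ordinary importance sampling is enough, even for the Coulomb kernel.

After a review of related work, Section~\ref{s:def} sets the notation and states the results, on which Section~\ref{s:discussion} comments.
Section~\ref{s:ldp} proves \eqref{e:idea} and deduces the theorems, and Section~\ref{s:background} treats the background.
Appendix~\ref{s:appendix} recalls a proof of the classical LDP.

\subsection*{Related work}

\subsubsection*{Large deviations}
For a fixed confinement, the LDP is due to \citet{CGZ14} when $\beta_n\gg n\log n$, and to \citet{DLR20} when $\beta_n\gg n$.
\citet{GZ19} gives abstract conditions on a sequence of Hamiltonians that imply an LDP.
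His Theorem~4.1 allows a varying environment, but on a compact space and with an interaction that is bounded below, which excludes a Coulomb attraction.
\citet{RBM25} verify his abstract conditions for the quenched Hamiltonian, and we know of no other proof of their Coulomb theorem.
The model and the original statements are theirs. Like them, we start from the LDP for a fixed confinement.

\subsubsection*{Energy inequalities}
The proof of \citet[Proposition~2.11]{RBM25} already uses the positive definiteness of the regularized kernel and the Cauchy--Schwarz inequality.
It pairs the error of the background with a Dirac mass, whose norm $n^{\zeta(d-2)/2}$ diverges, and so it needs a rate of convergence.
We pair the error with the empirical measure of the particles, whose norm is controlled by the Hamiltonian.
That control comes from bounding a pair interaction below by a positive definite kernel, a classical device in the study of thermodynamic stability; see \citet{FR66} and \citet[Section~3.2]{Ruelle69}.
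Estimating a perturbation by a small multiple of the unperturbed energy is likewise familiar from the theory of quadratic forms \citep{Kato66}.

\section{Definitions and main results}
\label{s:def}

The set $\cP$ of probability measures carries the topology of weak convergence. We use the convention $0\cdot\infty=0$.

\begin{assumption}[Target]
\label{a:target}
The measure $\pi\in\cP$ has a bounded density $\pi'$ and is supported in a ball $B(0,R)$. We put $\Phi(z)=[\,|z|^2-R^2]_+$.
\end{assumption}

\begin{definition}[Energies]
For a kernel $G$, a function $V$ and measures $\mu,\nu$, we write
\[
  U_G^\mu=\int G(\cdot,x)\dd\mu(x),\qquad
  I_G(\mu,\nu)=\int U_G^\mu\dd\nu,\qquad
  I_G^V(\mu)=\frac12I_G(\mu)+\int V\dd\mu,
\]
where $I_G(\mu)=I_G(\mu,\mu)$.
The empirical measure and the off-diagonal energy of a configuration $\by=(y_1,\dots,y_n)\in(\R^d)^n$ are
\[
  \xi_\by=\frac1n\sum_{i=1}^n\delta_{y_i},\qquad
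  D_G(\by)=\frac1{n^2}\sum_{i\ne j}G(y_i,y_j).
\]
\end{definition}

The particles will interact with each other through a kernel $K$, and with the background through a kernel $K_n$.

\begin{assumption}[Kernels]
\label{a:kernel}
One of the following holds.
\begin{itemize}
\item \emph{Non-singular case.} The kernel $K$ is continuous, symmetric, nonnegative and bounded on the diagonal, and $I_K(\sigma)>0$ for every nonzero finite signed measure $\sigma$. We take $K_n=K$.
\item \emph{Coulomb case.} We have $d\ge3$, $0<\zeta<\frac1{d-2}$, and
\[
  K(x,y)=g(x,y):=|x-y|^{2-d},\qquad
  K_n(x,y)=\big(|x-y|^2+n^{-2\zeta}\big)^{-(d-2)/2}.
\]
\end{itemize}
\end{assumption}

In both cases, $\|\sigma\|_n:=I_{K_n}(\sigma)^{1/2}$ is a seminorm on finite signed measures; see Lemma~\ref{l:kernel}.

\begin{assumption}[Confinement]
\label{a:confinement}
The function $V:\R^d\to[0,\infty)$ is continuous, tends to $+\infty$ at infinity, and satisfies $\int e^{-c'V(z)}\dd z<\infty$ for some $c'>0$.
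\end{assumption}

We recall that $I_g(\mu-\nu)>0$ for distinct probability measures $\mu,\nu$ of finite Coulomb energy \citep[Theorem~1.15]{Landkof72}.
Under Assumption~\ref{a:confinement}, $I_g^V$ has a unique minimizer $\mu_V$ in $\cP$, the equilibrium measure, and $I_g^V(\mu_V)<\infty$; see, e.g., \citet[Section~1.1]{CHM18}.

The exact confinement for the target is $V^\pi=\Phi-U_K^\pi$, and the associated rate function is
\begin{equation}
\label{e:rate}
  J(\mu):=I_K^{V^\pi}(\mu)-I_K^{V^\pi}(\pi)=\frac12I_K(\mu-\pi)+\int\Phi\dd\mu,
\end{equation}
where both expressions are $+\infty$ if $I_K(\mu)=\infty$.
For either type of kernel, $J$ is thus nonnegative and vanishes only at $\pi$.

\begin{definition}[Gibbs measure]
For a confinement $V$, an inverse temperature $b>0$ and a Borel set $A\subset\cP$, let
\[
  H_n^V(\by)=\frac12D_K(\by)+\int V\dd\xi_\by,\qquad
  Z_{n,b}^V(A)=\int_{\{\xi_\by\in A\}}e^{-bH_n^V(\by)}\dd\by,
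\]
and let $Z_{n,b}^V=Z_{n,b}^V(\cP)$.
The Gibbs measure $\PP_{n,b}^V$ is the probability measure on $(\R^d)^n$ with density $e^{-bH_n^V}/Z_{n,b}^V$.
\end{definition}

Since $K\ge0$, this is well defined under Assumption~\ref{a:confinement} whenever $b\ge c'n$.
It is well defined for every $b>0$ if $V-\Phi$ is bounded and continuous, as in the next definition.

\begin{definition}[Quenched Gibbs measure]
Given a finite measure $\nu_n$, put $V_n=\Phi-U_{K_n}^{\nu_n}$ and $\PP^{\Q}_n=\PP^{V_n}_{n,\beta_n}$.
We write $\mu_n^{\Q}=\xi_\by$ when $\by$ has law $\PP^{\Q}_n$.
We say that \emph{the quenched LDP holds} if $J$ has compact sublevel sets and, for every Borel set $A\subset\cP$,
\[
  -\inf_{A^\circ}J
  \le\liminf_{n\to\infty}\frac1{\beta_n}\log\PP_n^{\Q}(\mu_n^{\Q}\in A)
  \le\limsup_{n\to\infty}\frac1{\beta_n}\log\PP_n^{\Q}(\mu_n^{\Q}\in A)
  \le-\inf_{\overline A}J.
\]
\end{definition}

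The first result is Theorem~2.7 of \citet{RBM25}. In it, $\mathsf E_{\mathcal H_K}$ is the worst-case error over the unit ball of the reproducing kernel Hilbert space of $K$.

\begin{theorem}
\label{t:bounded}
Consider the non-singular case, under Assumption~\ref{a:target} and with $\beta_n\gg n$.
Let $(\nu_n)$ be random probability measures that converge to $\pi$ almost surely.
Then, for almost every realization of $(\nu_n)$, the quenched LDP holds, and moreover:
\begin{enumerate}
\item $\mu_n^{\Q}\to\pi$ almost surely;
\item for all $\epsilon,r>0$ and all large $n$,
$\ \PP_n^{\Q}\big(\mathsf E_{\mathcal H_K}(\mu_n^{\Q})>r\big)\le e^{-(1/2-\epsilon)\beta_nr^2}$.
\end{enumerate}
\end{theorem}

In the Coulomb case, the background is obtained by reweighting points that approximate a proposal measure $q\in\cP$.

\begin{assumption}[Weights]
\label{a:weights}
We have $\mathrm d\pi=W\dd q$, where $W:\R^d\to[0,M]$ is a Borel function that is continuous at $q$-almost every point, and $0<M<\infty$.
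\end{assumption}

To a configuration $\bx=(x_1,\dots,x_n)$ we associate
\begin{equation}
\label{e:background}
  \nu_n=\frac{\sum_{i=1}^nW(x_i)\,\delta_{x_i}}{\sum_{i=1}^nW(x_i)},
\end{equation}
with $\nu_n=0$ if the denominator vanishes.
The dependence of $\bx$ on $n$ is left implicit.
Let $\mathcal{BL}$ be the class of $1$-Lipschitz functions bounded by $1$.

\begin{theorem}
\label{t:coulomb}
Consider the Coulomb case, under Assumptions~\ref{a:target} and~\ref{a:weights} and with $\beta_n\gg n$.
Define $\nu_n$ by \eqref{e:background}, where either
\begin{enumerate}
\item[(a)] $\bx$ has law $\PP^V_{n,\beta_n}$, with $V$ satisfying Assumption~\ref{a:confinement} and $q=\mu_V$, the configurations for different $n$ being coupled arbitrarily; or
\item[(b)] $\bx$ consists of the first $n$ terms of an i.i.d.\ sequence with law $q$.
\end{enumerate}
Then, for almost every realization of $(\nu_n)$, the quenched LDP holds, and moreover:
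\begin{enumerate}
\item $\mu_n^{\Q}\to\pi$ almost surely;
\item for all $r>0$ and all large $n$,
$\ \PP_n^{\Q}\big(\mathsf E_{\mathcal{BL}}(\mu_n^{\Q})>r\big)\le e^{-c\beta_nr^2}$,
where $c>0$ depends only on $\pi$ and $R$.
\end{enumerate}
\end{theorem}

Theorem~2.10 of \citet{RBM25} is case (a) under further hypotheses.
They take $\beta_n\ge un^{1+\delta}$ for some $u,\delta>0$, and $\zeta<\frac1{2d}(\delta\wedge\frac2d)$, so that $\zeta<\frac1{d^2}<\frac1{d-2}$.
They ask that $V$ be $\mathcal C^2$ with bounded second derivatives and that $\mu_V$ have finite entropy.
Their conditions on the densities of $\pi$ and $\mu_V$ make $W$ continuous with compact support (see the proof of their Proposition~2.9), which implies Assumption~\ref{a:weights}.

Both theorems follow from a criterion in which the background is deterministic.

\begin{proposition}
\label{p:criterion}
Under Assumptions~\ref{a:target} and~\ref{a:kernel}, let $\beta_n\gg n$ and let $(\nu_n)$ be finite measures with $\|\nu_n-\pi\|_n\to0$. Then the quenched LDP holds.
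\end{proposition}

In the non-singular case, weak convergence already gives $\|\nu_n-\pi\|_n\to0$. In the Coulomb case, we use the following.

\begin{proposition}
\label{p:background}
Under the hypotheses of Theorem~\ref{t:coulomb}, $\|\nu_n-\pi\|_n\to0$ almost surely.
\end{proposition}

The point of this proposition is that the weighted atoms carry no excess energy in the limit.
In case (a), their energy is, up to a constant factor, one part of the Hamiltonian of the gas.
The remaining part is lower semicontinuous, and the whole Hamiltonian has no excess over its limiting minimum, so the first part can have none.

\section{Discussion and perspectives}
\label{s:discussion}

\subsubsection*{Choice of the background}
Case (b) of Theorem~\ref{t:coulomb} removes one of the two Gibbs measures from the algorithm.
For instance, if $\pi'$ is continuous almost everywhere, one may draw $\bx$ uniformly in $B(0,R)$ and use weights proportional to $\pi'(x_i)$.
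For other backgrounds, such as Markov chains, it would be enough to check the hypothesis of Proposition~\ref{p:criterion}.

\subsubsection*{Limits of the argument}
We do not recover the uniform convergence of the potentials \citep[Propositions~2.11 and~2.12]{RBM25}, which has its own interest.
Nor do we treat the logarithmic kernel in dimensions $1$ and $2$, or the cost of sampling from $\PP_n^{\Q}$.

\section{Proofs: quenched large deviations}
\label{s:ldp}

\subsection{Reminder on fixed confinements and on the kernels}

We use the classical LDP \citep{CGZ14,DLR20,GZ19} in its unnormalized form. Appendix~\ref{s:appendix} contains a proof of this exact statement.

\begin{theorem}
\label{t:classical}
Under Assumptions~\ref{a:kernel} and~\ref{a:confinement}, $I_K^V$ has compact sublevel sets. For every sequence $b_n\gg n$ and every Borel set $A\subset\cP$,
\begin{equation}
\label{e:classical}
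  -\inf_{A^\circ}I_K^V
  \le\liminf_{n\to\infty}\frac{\log Z_{n,b_n}^V(A)}{b_n}
  \le\limsup_{n\to\infty}\frac{\log Z_{n,b_n}^V(A)}{b_n}
  \le-\inf_{\overline A}I_K^V.
\end{equation}
In particular, $b_n^{-1}\log Z^V_{n,b_n}\to-\min I_K^V$.
\end{theorem}

An LDP at speed $b_n\gg n$, whose rate function has compact sublevel sets and a unique zero, implies almost sure convergence to that zero under any coupling.
Indeed, the probabilities of lying outside a given neighborhood are summable, and the Borel--Cantelli lemma applies.

\begin{lemma}
\label{l:kernel}
Under Assumptions~\ref{a:target} and~\ref{a:kernel}, the kernel $K_n$ is bounded and continuous, $0\le K_n\le K$, and $I_{K_n}$ is positive semidefinite on finite signed measures.
The function $U_K^\pi$ is bounded and continuous, and
\[
  \kappa_n:=\frac1n\sup_xK_n(x,x)\to0,\qquad
  e_n:=\big\|U_K^\pi-U_{K_n}^\pi\big\|_\infty\to0.
\]
\end{lemma}

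\begin{proof}
In the non-singular case, $K(x,y)^2\le K(x,x)K(y,y)$ shows that $K$ is bounded, and the rest is immediate.
In the Coulomb case, $\kappa_n=n^{\zeta(d-2)-1}\to0$. With $p=(d-2)/2$,
\[
  K_n(x,y)=\frac1{\Gamma(p)}\int_0^\infty t^{p-1}e^{-tn^{-2\zeta}}e^{-t|x-y|^2}\dd t
\]
is a mixture of Gaussian kernels, hence positive semidefinite.
Separating the distances below and above $1$, and using that $t\mapsto t^{-p}$ is $p$-Lipschitz on $[1,\infty)$, we get
\[
  e_n\le\|\pi'\|_\infty\int_{|u|\le1}(g-K_n)(0,u)\dd u+p\,n^{-2\zeta}.
\]
This tends to $0$ by dominated convergence. In particular, $U_g^\pi$ is a uniform limit of bounded continuous functions.
\end{proof}

\subsection{Proof of Proposition~\ref{p:criterion} (change of temperature)}

Let $C=1+\|U_K^\pi\|_\infty$.
Then $\widetilde V:=V^\pi+C$ is continuous and at least $1+\Phi$, so it satisfies Assumption~\ref{a:confinement}.
For a configuration $\by$ of $n$ distinct points, put
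\[
  F=H_n^{\widetilde V}(\by)\ge1+\tfrac12D_K(\by),\qquad F^{\Q}=H_n^{V_n}(\by)+C.
\]
Take $n$ so large that $\kappa_n\le1$. Separating the diagonal terms and using $K_n\le K$ gives
\[
  \|\xi_\by\|_n^2\le D_K(\by)+\kappa_n\le2F-1\le F^2.
\]
On the other hand,
\[
  F^{\Q}-F=\int\big(U_K^\pi-U_{K_n}^\pi\big)\dd\xi_\by-I_{K_n}(\nu_n-\pi,\xi_\by).
\]
By the Cauchy--Schwarz inequality, and since $F\ge1$,
\[
  |F^{\Q}-F|\le e_n+\|\nu_n-\pi\|_n\|\xi_\by\|_n\le a_nF,
  \qquad\text{where }a_n:=e_n+\|\nu_n-\pi\|_n\to0.
\]
This is \eqref{e:idea}, and it holds for Lebesgue-almost every $\by$.
Multiply it by $-\beta_n$, exponentiate, and integrate over $\{\xi_\by\in A\}$. Once $a_n<1$, we obtain
\[
  Z^{\widetilde V}_{n,(1+a_n)\beta_n}(A)\;\le\;e^{-C\beta_n}Z^{V_n}_{n,\beta_n}(A)\;\le\;Z^{\widetilde V}_{n,(1-a_n)\beta_n}(A).
\]
Theorem~\ref{t:classical} applies to both sequences $b_n=(1\pm a_n)\beta_n$, and $b_n/\beta_n\to1$.
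Hence the middle term obeys the bounds \eqref{e:classical}, at speed $\beta_n$ and with the functional $I_K^{\widetilde V}$.
Dividing by its value at $A=\cP$ gives the LDP for $\mu_n^{\Q}$, with rate function $I_K^{\widetilde V}-\min I_K^{\widetilde V}$.
This function has compact sublevel sets, and it equals $J$ by \eqref{e:rate}.
\qed

\subsection{Proof of Theorem~\ref{t:bounded} (non-singular kernels)}

Since $K$ is bounded and continuous, $\mu\mapsto I_K(\mu-\pi)$ is continuous on $\cP$.
Thus $\|\nu_n-\pi\|_n\to0$ whenever $\nu_n\to\pi$, and Proposition~\ref{p:criterion} gives the LDP, hence also item~1.
For item~2, recall that $\mathsf E_{\mathcal H_K}(\mu)^2=I_K(\mu-\pi)$ \citep{SGFSL10}.
The set $\{\mathsf E_{\mathcal H_K}\ge r\}$ is therefore closed, and $J\ge r^2/2$ on it by \eqref{e:rate}. The upper bound of the LDP concludes.
\qed

\subsection{Proof of Theorem~\ref{t:coulomb} (Coulomb kernel)}

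Propositions~\ref{p:criterion} and~\ref{p:background} give the LDP, hence also item~1.
We deduce item~2 as \citet{RBM25} do, from the transport inequality of \citet[Theorem~1.2]{CHM18}.
For $V$ satisfying Assumption~\ref{a:confinement}, it provides a constant $C_V>0$ such that
\[
  \sup_{f\in\mathcal{BL}}\Big|\int f\dd(\mu-\mu_V)\Big|^2\le C_V\big(I_g^V(\mu)-I_g^V(\mu_V)\big),\qquad\mu\in\cP.
\]
For the confinement $\widetilde V$, this reads $\mathsf E_{\mathcal{BL}}^2\le C_{\widetilde V}J$.
The upper bound of the LDP on the closed set $\{\mathsf E_{\mathcal{BL}}\ge r\}$ then gives item~2 with $c=1/(2C_{\widetilde V})$.
\qed

\section{Proofs: convergence of the background in energy}
\label{s:background}

\subsection{Lower semicontinuity}

The following truncation argument is standard; see, e.g., \citet[Proposition~2.1]{GZ19}.

\begin{lemma}
\label{l:lsc}
Let $\by\in(\R^d)^n$ be configurations with $\xi_\by\to\mu$ as $n\to\infty$, possibly along a subsequence.
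Let $G:\R^d\times\R^d\to[0,\infty]$ be Borel and continuous at $\mu\otimes\mu$-almost every point, and let $V\ge0$ be continuous. Then
\[
  \liminf\Big(\frac12D_G(\by)+\int V\dd\xi_\by\Big)\ge I_G^V(\mu).
\]
\end{lemma}

\begin{proof}
For $L>0$, the quantity in parentheses is at least $I_{G\wedge L}^{V\wedge L}(\xi_\by)-L/(2n)$.
This converges to $I_{G\wedge L}^{V\wedge L}(\mu)$, since $\xi_\by\otimes\xi_\by\to\mu\otimes\mu$ and the integrands are bounded and almost everywhere continuous.
Let $L\to\infty$ and use monotone convergence.
\end{proof}

\subsection{Proof of Proposition~\ref{p:background}}

Let $h(x,y)=W(x)W(y)g(x,y)$, so that $I_h(q)=I_g(\pi)<\infty$. We first show that, almost surely,
\begin{equation}
\label{e:no_excess}
  \xi_\bx\to q\qquad\text{and}\qquad\limsup_{n\to\infty}D_h(\bx)\le I_g(\pi).
\end{equation}

\paragraph{Case (a).}
The convergence $\xi_\bx\to\mu_V$ follows from Theorem~\ref{t:classical}.
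Let $m=I_g^V(\mu_V)$ and $t>0$.
Markov's inequality for $e^{\beta_nH_n^V/2}$, followed by Theorem~\ref{t:classical} for $\beta_n/2$ and for $\beta_n$, gives
\[
  \PP_{n,\beta_n}^V\big(H_n^V>m+t\big)
  \le e^{-\beta_n(m+t)/2}\,\frac{Z^V_{n,\beta_n/2}}{Z^V_{n,\beta_n}}
  =e^{-\beta_n(t/2+o(1))}.
\]
By the Borel--Cantelli lemma, $\limsup H_n^V(\bx)\le m$ almost surely.

Now split $g=h/M^2+G$, where $G(x,y)=\big(1-W(x)W(y)/M^2\big)g(x,y)\ge0$. Then
\[
  H_n^V(\bx)=\frac{D_h(\bx)}{2M^2}+\Big(\frac12D_G(\bx)+\int V\dd\xi_\bx\Big),
  \qquad
  m=\frac{I_g(\pi)}{2M^2}+I_G^V(\mu_V).
\]
Since $I_g(\mu_V)<\infty$, the diagonal is $\mu_V\otimes\mu_V$-negligible, so $G$ is continuous at $\mu_V\otimes\mu_V$-almost every point.
By Lemma~\ref{l:lsc}, the term in parentheses has lower limit at least $I_G^V(\mu_V)$, which is finite.
Subtracting this from $\limsup H_n^V(\bx)\le m$ proves \eqref{e:no_excess}.

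\paragraph{Case (b).}
The convergence $\xi_\bx\to q$ is the law of large numbers.
Hoeffding's strong law for $U$-statistics \citep[Section~5.4]{Serfling80} states that $\frac{n}{n-1}D_h(\bx)\to I_h(q)$ almost surely for every symmetric $h\in L^1(q\otimes q)$. This proves \eqref{e:no_excess}.

\paragraph{Conclusion.}
Fix a realization that satisfies \eqref{e:no_excess}.
By Assumption~\ref{a:weights}, $\int fW\dd\xi_\bx\to\int f\dd\pi$ for every bounded continuous $f$.
Hence $s_n:=\int W\dd\xi_\bx\to1$, the measure $\nu_n$ has mass one for large $n$, and $\nu_n\to\pi$.
We estimate the three terms of
\[
  \|\nu_n-\pi\|_n^2=\|\nu_n\|_n^2-2\int U_{K_n}^\pi\dd\nu_n+\|\pi\|_n^2.
\]
Since $K_n\le g$, we have
\[
  \|\nu_n\|_n^2\le s_n^{-2}\big(D_h(\bx)+M^2\kappa_n\big),\qquad\|\pi\|_n^2\le I_g(\pi).
\]
By Lemma~\ref{l:kernel}, $\int U_{K_n}^\pi\dd\nu_n$ is within $e_n\to0$ of $\int U_g^\pi\dd\nu_n$, which tends to $I_g(\pi)$ because $U_g^\pi$ is bounded and continuous.
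With \eqref{e:no_excess} and $\kappa_n\to0$, we conclude that
\[
  \limsup_{n\to\infty}\|\nu_n-\pi\|_n^2\le I_g(\pi)-2I_g(\pi)+I_g(\pi)=0.
\]
This proves the proposition. \qed

\appendix

\section{Proof of the classical large deviation principle}
\label{s:appendix}

Theorem~\ref{t:classical} is known, and we include a proof only for completeness.
It uses Lemma~\ref{l:lsc}, whose proof is independent of the rest of the paper.
The use of product measures in the lower bound follows \citet{GZ19}, and the final approximation follows \citet[Proposition~2.8]{CGZ14}.
Write $I=I_K^V$ and $H_n=H_n^V$.

\paragraph{Sublevel sets.}
The functional $I=\sup_LI_{K\wedge L}^{V\wedge L}$ is a supremum of continuous functions, so its sublevel sets are closed.
They are tight, because $\int V\dd\mu\le I(\mu)$ and $V$ tends to infinity. Hence they are compact.
The minimum of $I$ is finite, as the uniform law on a ball shows.

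\paragraph{Upper bound.}
Let $m_n=\inf\{H_n(\by):\xi_\by\in A\}$.
If $b_n>c'n$ and $\xi_\by\in A$, then $b_nH_n(\by)\ge(b_n-c'n)m_n+c'\sum_iV(y_i)$. Therefore
\[
  Z_{n,b_n}^V(A)\le e^{-(b_n-c'n)m_n}\Big(\int e^{-c'V(z)}\dd z\Big)^n.
\]
As $b_n\gg n$, it suffices to show that $\ell:=\liminf m_n\ge\inf_{\overline A}I$.
If $\ell<\infty$, choose, along a subsequence, configurations with $\xi_\by\in A$ and $H_n(\by)\to\ell$.
The integrals $\int V\dd\xi_\by$ are bounded, so a further subsequence of $\xi_\by$ converges to some $\mu\in\overline A$.
Lemma~\ref{l:lsc} gives $I(\mu)\le\ell$.

\paragraph{Lower bound.}
Let $\mu\in A^\circ$ and $I(\mu)<t<\infty$. We must show that $\liminf b_n^{-1}\log Z^V_{n,b_n}(A)\ge-t$.

Suppose first that $\mu$ has a density bounded by a constant $B$.
Under $\mu^{\otimes n}$, the variable $H_n$ is nonnegative with mean at most $I(\mu)$, so the event $\{H_n\le t\}$ has probability at least $2\alpha:=1-I(\mu)/t>0$.
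The probability of $\{\xi_\by\in A\}$ tends to $1$ by the law of large numbers.
For large $n$, the intersection of these two events thus has probability at least $\alpha$, and hence Lebesgue measure at least $\alpha B^{-n}$.
It follows that $Z^V_{n,b_n}(A)\ge\alpha B^{-n}e^{-b_nt}$, which is enough since $b_n\gg n$.

We reduce the general case to this one by two approximations, each of which preserves the conditions $\mu\in A^\circ$ and $I(\mu)<t$.
First, the conditioned measures $\mu_L=\mu(\,\cdot\mid B(0,L))$ converge to $\mu$ as $L\to\infty$, and $I(\mu_L)\le I(\mu)/\mu(B(0,L))^2$. We may therefore assume that $\mu$ has compact support.
Second, let $\lambda_\eta$ be the uniform law on $B(0,\eta)$.
Each measure $\mu*\lambda_\eta$ has a bounded density. As $\eta\to0$, these measures converge to $\mu$, and $\int V\dd(\mu*\lambda_\eta)\to\int V\dd\mu$.
Finally, $\limsup_{\eta\to0}I_K(\mu*\lambda_\eta)\le I_K(\mu)$.
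In the non-singular case, this holds by continuity of $I_K$.
In the Coulomb case, $g$ is superharmonic in each variable, so averaging it over balls cannot increase it, and $I_g(\mu*\lambda_\eta)\le I_g(\mu)$.
\qed

\end{document}
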